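\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\mathrm{cl}}

\title{The Leading Constant in Deterministic Estimation\\ of the Number of Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that at most $D$ of $n$ items are defective and that their number must be estimated within a factor $\Delta$ by deterministic group tests. Put $K=D/\Delta^2$ and $L=\ln(n/D)$. Bshouty and Haddad-Zaknoon proved the bounds $\Omega(KL)$ and $O(K(L+\log\Delta))$, both with and without adaptivity. We study the constant in front of $KL$ when $L\to\infty$ and $K$ exceeds every power of $L$.

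With adaptivity the constant is $1/\ln2$. Without adaptivity it is at most $e\Delta^2/(\Delta^2-1)$. Our main results are two non-adaptive lower bounds. The first holds for every algorithm and shows that the constant is strictly larger than $1/\ln^22$, the value obtained from a random defective set. The second gives $eK(L-O(1))$ tests for every algorithm whose tests have polylogarithmically small pairwise overlaps. Our upper bound is attained in this class, so its optimal constant is exactly $e$ as $\Delta\to\infty$.
\end{abstract}

\section{Introduction}
A group test is applied to a set of items and reports whether the set contains a defective. We want to use few such tests to approximate the number $d$ of defectives among $n$ items. Randomized algorithms for this task are studied in~\cite{BBH,BCH}. This paper concerns deterministic algorithms. They receive a bound $D\ge d$ and a factor $\Delta>1$, and must always return $\hat d$ with $d/\Delta\le\hat d\le\Delta d$. Throughout,
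$$K=D/\Delta^2,\qquad L=\ln(n/D).$$

Agarwal, Flodin and Mazumdar~\cite{AFM} showed that non-adaptive algorithms need $\Omega(KL)$ tests. Bshouty and Haddad-Zaknoon~\cite{BH} extended this to adaptive algorithms. For $\Delta$ bounded away from $1$, they also proved that $O(K(L+\log\Delta))$ tests suffice in both models. These bounds leave open the leading constants, and whether adaptivity helps. We address these questions in the range
\begin{equation}\label{range}
L\to\infty,\qquad \ln K/\ln L\to\infty .
\end{equation}
It contains all cases in which $D=o(n)$ and $D/\Delta^2\ge n^{\theta}$ for a fixed $\theta>0$.

The closest work on constants concerns list-decoding superimposed codes, where few items may escape all the negative tests. In our normalization, and for a fixed large number of defectives, D'yachkov, Vorobyev, Polyanskii and Shchukin showed that random codes achieve the constant $e\approx2.718$ for all defective sets~\cite{DVPS14}, and $1/\ln^22\approx2.081$ for almost all of them~\cite{DVPS15}. Counting gives the lower bound $1/\ln2\approx1.443$. The correlation argument of M\'ezard and Toninelli~\cite{MT} (see also~\cite{Ald,CGHL}) raises it to $1/\ln^22$. That argument draws the defectives independently, and so it stops at this value.

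We go beyond it by choosing defectives that tend to avoid each other's tests.
\begin{itemize}
\item Every non-adaptive algorithm needs $(1/\ln^22+c)KL$ tests, for an absolute constant $c>0$ (Theorem~\ref{general}).
\item A non-adaptive algorithm whose tests are \emph{light} needs $eK(L-O(1))$ tests (Theorem~\ref{light}). Roughly, this means that two tests share at most $n/(K\,\mathrm{poly}(L))$ items. In a random design they share about $n/K^2$ on average. No regularity or randomness is assumed.
\end{itemize}
A random design with light tests matches the second bound up to a factor $\Delta^2/(\Delta^2-1)+o(1)$ (Theorem~\ref{upper}). For $\Delta^2\ge L$, the optimum over light designs is therefore $eKL\pm O(K)$. The adaptive optimum is $(1+o(1))KL/\ln2$ (Theorem~\ref{adaptive}). These last two theorems use standard methods. Table~\ref{tbl} collects the bounds.

We do not prove the constant $e$ for arbitrary designs. For them, the optimum lies between $1/\ln^22+c$ and $e\Delta^2/(\Delta^2-1)$. Our $c$ is small and we have not computed it.

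\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
Bound & Algorithms & Number of tests & Ref.\\ \hline\hline
Lower & Adaptive & $\Omega(KL)$ & \cite{BH}\\ \hline
Upper & Non-adaptive & $O(K(L+\log\Delta))$ & \cite{BH}\\ \hline\hline
Upper & Non-adaptive, light tests & $\frac{e\Delta^2}{\Delta^2-1}KL$ & Theorem~\ref{upper}\\ \hline
Lower & Non-adaptive & $(1/\ln^22+c)KL$ & Theorem~\ref{general}\\ \hline
Lower & Non-adaptive, light tests & $eKL$ & Theorem~\ref{light}\\ \hline
Both & Adaptive & $KL/\ln2$ & Theorem~\ref{adaptive}\\ \hline
\end{tabular}
\caption{Bounds in the range (\ref{range}), for $\Delta$ bounded away from $1$. Factors $1+o(1)$ are omitted.}\label{tbl}
\end{table}

The lower bounds use only the property in Lemma~\ref{closure}. They therefore apply also to worst-case two-stage identification in which the second stage tests every uncleared item individually, as in~\cite{CD,DVPS14}. In the range (\ref{range}), no such algorithm attains the constant $1/\ln^22$.

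\section{Definitions and Preliminary Results}
The items are $[n]$, the defective set is $I$, and $d=|I|\le D$, where $D\le n$ is an integer. A test $T\subseteq[n]$ is \emph{positive} if it meets $I$. An algorithm is \emph{non-adaptive} if its tests are fixed in advance. An \emph{estimator} is a deterministic algorithm that returns $\hat d\in[d/\Delta,\Delta d]$ for every such $I$. Let $\cl(I)$ be the set of items that lie in no negative test when the algorithm runs on $I$. The next observation is essentially from~\cite{BH}.

\begin{lemma}\label{closure}
For every estimator, $|I|<K$ implies $|\cl(I)|<D$.
\end{lemma}
\begin{proof}
Otherwise some $J$ of size $D$ satisfies $I\subseteq J\subseteq\cl(I)$. The runs on $I$ and $J$ coincide, so $D/\Delta\le\hat d\le\Delta|I|<D/\Delta$.
\end{proof}

\begin{definition}
A test of a non-adaptive algorithm is \emph{large} if it has more than $L^4n/K$ items. It is \emph{light} if it shares at most $L^{-1530}n/K$ items with each other test that is not large.
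\end{definition}
The exponents are not optimized. Put $a=\ln2$ and $\varphi(x)=-\ln(1-e^{-x})$. The function $\varphi$ is convex and decreasing, $x\varphi(x)$ tends to $0$ at $0$ and at $\infty$, and
\begin{equation}\label{phi}
x\varphi(x)\le a^2,\quad\mbox{with equality only for }x=a.
\end{equation}
Indeed, the derivative of $\ln u\ln(1-u)$ has the sign of $(1-u)\ln(1-u)-u\ln u$. This expression is strictly concave on $[0,1/2]$ and vanishes at both ends. Now use symmetry.

\subsection{The Setting of the Non-Adaptive Lower Bounds}\label{setting}
Consider a non-adaptive estimator in the range (\ref{range}), with $L$ large. We may assume that it has at most $3KL$ tests, since otherwise both lower bounds hold.

We first trim the design. While some item lies in more than $L^2$ remaining tests, declare it defective and delete its tests. This happens at most $3K/L$ times. At most $nL^2$ incidences remain, so at most $K/L^2$ large tests remain. Declare one item of each of them defective. Delete these tests and all empty tests.

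The \emph{column} of an item is the set of remaining tests that contain it. We identify items with their columns, keeping multiplicities. Every column has size at most $L^2$. Let $\mu$ be the uniform distribution on the $n$ columns and let $k=(1-10/L)K$. We have used at most $4K/L$ defectives, so Lemma~\ref{closure} gives
\begin{equation}\label{key}
\Pr_{B\sim\mu}[B\subseteq U]\le e^{-L}\quad\mbox{whenever $U$ is covered by at most $(1+5/L)k$ columns.}
\end{equation}

From now on $i,j$ denote tests, and $f(S)=\sum_{j\in S}f_j$ for a vector $f$. A distribution $\pi$ on columns has \emph{loads}
$$x_j(\pi)=k\,\Pr_{A\sim\pi}[j\in A],\qquad x_{ij}(\pi)=k\,\Pr_{A\sim\pi}[i,j\in A].$$
A \emph{batch} of intensity $z$ contains each column $A$ a Poisson number of times, with mean $z(A)$, independently. A Poisson variable of mean $\nu$ exceeds $(1+\delta)\nu$ with probability at most $e^{-\delta^2\nu/3}$, for $0<\delta\le1$.

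Harris's inequality~\cite{Har} states that two increasing functions of independent random variables have non-negative covariance. In particular, the union of a batch of intensity $k\pi$ contains a given set $S$ with probability at least $\exp(-\sum_{j\in S}\varphi(x_j(\pi)))$. We write $\KL$ for relative entropy.

\begin{lemma}\label{transfer}
Let $U$ be the union of a random collection of columns whose size is stochastically dominated by a Poisson variable of mean $k$. Then, for every $\pi$,
$$\E_{B\sim\pi}\ln\Pr[B\subseteq U]\le\KL(\pi\|\mu)-L+1.$$
\end{lemma}
\begin{proof}
By (\ref{key}) and the Poisson tail bound, $\E_{B\sim\mu}\Pr[B\subseteq U]\le2e^{-L}$. Change the measure to $\pi$ and apply Jensen's inequality.
\end{proof}

The next lemma will remove the popular part of a column. It is a soft version of the passage to a spread family in~\cite{ALWZ}.

\begin{lemma}\label{tilt}
Let $U_s$ be the union of a batch of intensity $sk\pi$. For a set $F$ of tests and $f\ge0$, put $Z(s)=\E e^{f(F\cap U_s)}\ge1$. Let $P_s$ be the random set $F\setminus U_s$ under the law with density $e^{f(F\cap U_s)}/Z(s)$. Then, for an independent $A\sim\pi$,
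$$(\ln Z)'(s)=k\,\E\big[e^{f(A\cap P_s)}-1\big].$$
\end{lemma}
\begin{proof}
As $s$ grows, $A$ arrives at rate $k\pi(A)$. Its arrival multiplies $e^{f(F\cap U_s)}$ by $e^{f(A\cap F\setminus U_s)}$.
\end{proof}

\section{Upper Bound for Non-Adaptive Algorithms}
We use the standard random block design (see, for example,~\cite{CD}) with the density found in~\cite{DVPS14}. One such design handles all values of $d$.

\begin{theorem}\label{upper}
For all $\Delta>1$ and $1\le D\le n$ there is a non-adaptive estimator with
$$\lceil eK\rceil\left\lceil\frac{\Delta^2}{\Delta^2-1}(L+3)\right\rceil$$
tests. In the range (\ref{range}), with $\Delta$ bounded away from $1$, all of them can be taken light.
\end{theorem}
\begin{proof}
Let $\alpha=\Delta^2-1$, $\xi=1+1/\alpha$, $q=\lceil eK\rceil$ and $w=\lceil\xi(L+3)\rceil$. Take $w$ blocks of $q$ tests. Independently put each item in one uniformly random test of each block.

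Fix an integer $1\le s<K$. Put $v=\ln(K/s)$ and $\ell=\lfloor\alpha s\rfloor+1$. The probability that some $I$ of size $s$ has $|\cl(I)|>\Delta^2s$ is at most
$$\binom ns\binom n\ell\Big(\frac sq\Big)^{w\ell}
\le\left[\Big(\frac{en}s\Big)^{1/\alpha}\frac{en}{\alpha s}\,e^{-w(1+v)}\right]^\ell
\le e^{(\xi(2+L+v)-w(1+v))\ell}\le e^{-\xi\ell}\le e^{-s}.$$
Here we used $n/s=(1+\alpha)e^{L+v}$ and $\ln(1+t)\le t$. The sum over $s$ is less than $0.6$. So, with probability at least $0.4$, every $I$ with $|I|<K$ has $|\cl(I)|\le\Delta^2|I|$.

For such a design, return $\hat d=\min\{|\cl(I)|,D\}/\Delta$. This is at least $d/\Delta$. It is at most $\Delta d$, by the bound on $\cl(I)$ if $d<K$, and because $D\le\Delta^2d$ otherwise.

Tests of one block are disjoint. The overlap of two other tests is binomial with mean $n/q^2$. It exceeds $T=L^{-1530}n/K$ with probability at most $(en/(q^2T))^T\le K^{-T/2}$. Since $T\ge e^LL^{-1530}\to\infty$ and there are at most $K^3$ pairs, all tests are light with probability $1-o(1)$.
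\end{proof}

\section{Lower Bound for Non-Adaptive Algorithms}
The result of this section makes no assumption on the tests.

\begin{theorem}\label{general}
There are absolute constants $c,C>0$ such that, if $L\ge C$ and $K\ge L^C$, every non-adaptive estimator makes at least $(1/\ln^22+c)KL$ tests.
\end{theorem}

Suppose not. Then there is a sequence of estimators in the range (\ref{range}) with at most $(1/a^2+o(1))KL$ tests. Trim them as in Section~\ref{setting}, and let $m$ be the number of remaining tests. We first show that such designs are nearly regular and have weak correlations. We then construct a defective set that contradicts (\ref{key}).

\subsection{The Structure of a Nearly Extremal Design}
Let $\rho$ be a distribution with full support. Lemma~\ref{transfer}, applied to a batch of intensity $k\rho$, gives
\begin{equation}\label{basic}
k\,\KL(\pi\|\mu)+\sum_jx_j(\pi)\varphi(x_j(\rho))\ge k(L-1)\qquad\mbox{for every }\pi.
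\end{equation}
Taking $\pi=\rho=\mu$ and using (\ref{phi}), we get $a^2m\ge k(L-1)$. Hence $kL=a^2m+o(m)$.

\begin{lemma}\label{regular}
There are a distribution $\pi$ with full support and $\KL(\pi\|\mu)=o(L)$, and a set $R$ of $m-o(m)$ tests, such that $x_j:=x_j(\pi)=a+o(1)$ uniformly on $R$. Moreover, with $x_{ij}:=x_{ij}(\pi)$,
\begin{align}
k\,\KL(\rho\|\pi)&\ge\frac16\sum_{j\in R}\frac{(x_j(\rho)-x_j)^2}{1+x_j(\rho)}&&\mbox{for every distribution }\rho,\label{disp}\\
k\ln\E_{A\sim\pi}e^{f(A)}&\le\sum_j(x_jf_j+6f_j^2)&&\mbox{for $f$ supported on $R$, }\|f\|_\infty\le\tfrac1{12},\label{mgf}\\
\sum_{i,j}x_{ij}v_iv_j&\le12\|v\|_2^2+\|v\|_1^2/k&&\mbox{for $v$ supported on $R$.}\label{spec}
\end{align}
\end{lemma}
\begin{proof}
Put $b_j=x_j(\mu)$, $\psi_j(x)=a^2x/(x+b_j)$ and $S(\pi)=\sum_j\psi_j(x_j(\pi))$. Let $\pi$ minimize $k\,\KL(\pi\|\mu)+S(\pi)$. It has full support, because $t\ln t$ has slope $-\infty$ at $0$.

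Comparison with $\mu$ gives $k\,\KL(\pi\|\mu)+S(\pi)\le a^2m/2$. On the other hand, (\ref{basic}) with $\rho=(\pi+\mu)/2$ and (\ref{phi}) give $k\,\KL(\pi\|\mu)+2S(\pi)\ge a^2m-o(m)$. Thus $k\,\KL(\pi\|\mu)=o(m)$. Now (\ref{basic}) shows that $\sum_j(a^2-x_j\varphi(x_j))=o(m)$, and the same holds for the $b_j$. By (\ref{phi}), both $x_j$ and $b_j$ equal $a+o(1)$ on a set $R$ of $m-o(m)$ tests.

At the minimum, $\ln(\pi(A)/\mu(A))+\sum_{j\in A}\psi_j'(x_j)$ does not depend on $A$. Write $x_j'=x_j(\rho)$. Comparing $\rho$ with $\pi$ then gives
$$k\,\KL(\rho\|\pi)\ge\sum_j\big(\psi_j(x_j)+\psi_j'(x_j)(x_j'-x_j)-\psi_j(x_j')\big)
=\sum_j\frac{a^2b_j(x_j'-x_j)^2}{(x_j+b_j)^2(x_j'+b_j)}.$$
Since $a/4>1/6$, this proves (\ref{disp}).

For (\ref{mgf}), use $k\ln\E_\pi e^{f(A)}=\max_\rho\{\sum_jf_jx_j(\rho)-k\,\KL(\rho\|\pi)\}$, together with (\ref{disp}) and
$$t\delta-\frac{\delta^2}{6(2+|\delta|)}\le6t^2\qquad(|t|\le1/12).$$
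The last inequality follows by treating $|\delta|\le2$ and $|\delta|>2$ separately. Finally, (\ref{mgf}) with $f=tv$ and $t\to0$ gives $k\,\mathrm{Var}(v(A))\le12\|v\|_2^2$, which implies (\ref{spec}).
\end{proof}

A \emph{marked column} is a pair $(B,P)$, where $B$ is a column and $P\subseteq B$.

\begin{lemma}\label{marks}
There is a random marked column $(B,P)$ with $B\sim\pi$ and $P\subseteq R$ that has the following property. Put $p_j=k\Pr[j\in P]$, $p_{ij}=k\Pr[i,j\in P]$ for $i\ne j$, and $p_{jj}=0$. Then each of the sums
$$\sum_{j\in R}(x_j-p_j),\qquad\sum_{i,j}p_{ij}x_{ij},\qquad\sum_{j,i,i'}p_{ji}\,p_{ji'}\,x_{ii'}$$
is $o(m)$.
\end{lemma}
\begin{proof}
Let $U_s$ be as in Lemma~\ref{tilt}. For a column $B$ put $F=B\cap R$ and
$$\Gamma=\Gamma(B)=\ln\Pr[B\subseteq U_1]+\sum_{j\in B}\varphi(x_j)\ge0.$$
Lemma~\ref{transfer} and (\ref{phi}) give $\E\Gamma=o(L)$. Also $\E|F|\le m/k=O(L)$.

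Let $s\le1/2$, $\theta_j=1-e^{-(1-s)x_j}$ and $X_j=\theta_j^{\one[j\notin U_s]}$, so that $\E X_j=1-e^{-x_j}$. Two applications of Harris's inequality show that, for every $F'\subseteq F$,
$$\E\prod_{j\in F'}X_j\le\Pr[F'\subseteq U_1]\le e^{\Gamma}\prod_{j\in F'}\E X_j.$$
On $R$ we have $1/\theta_j\ge1.8$. So, for $1\le b\le1.8$, the variable $b^{\one[j\in U_s]}$ is a convex combination of $1$ and $X_j/\theta_j$. Expanding the product over $F$, we get
\begin{equation}\label{gen}
\ln\E b^{|F\cap U_s|}\le\Gamma+\sum_{j\in F}\ln\E b^{\one[j\in U_s]}\le\Gamma+(b-1)s\,x(F).
\end{equation}

Choose $s_0\to0$ with $\E\Gamma=o(s_0L)$, and apply Lemma~\ref{tilt} with $f_j=\ln1.5$. By (\ref{gen}) and the mean value theorem, some $s=s(B)\le s_0$ has $(\ln Z)'(s)\le\Gamma/s_0+x(F)/2$. Given $B$, let $P=P_s$. Jensen's inequality and (\ref{gen}) with $b=1.8$ give
$$\E[\,|F\setminus P|\mid B]\,\ln1.2\le\Gamma+s_0|F|.$$
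Since $1.5^r-1\ge r/2+r(r-1)/8$ for integers $r\ge0$, the bound on the derivative gives
$$\E\Big[\sum_{i\ne j\in P}x_{ij}\Bigm|B\Big]\le8\Gamma/s_0+4\,\E[\,|F\setminus P|\mid B].$$
Averaging over $B$ and multiplying by $k$ bounds the first two sums. For the third, apply (\ref{spec}) to $v=(p_{ji})_i$ for each $j$. As $\|v\|_1\le L^2$ and $p_{ij}\le x_{ij}$, the total is at most $12\sum p_{ij}x_{ij}+mL^4/k=o(m)$.
\end{proof}

\subsection{Two Batches of Defectives}
\begin{proof}[Proof of Theorem~\ref{general}]
Let $\epsilon=1/1440$, and let $0<\beta\le1/2$ be a constant chosen at the end. Draw a first batch of intensity $k\pi/2$. For $P\subseteq R$, let $N_P$ count its columns that meet $P$, and put
$$\nu_P=\E N_P,\qquad M(P)=(1-\epsilon)^{N_P}e^{\epsilon\nu_P}.$$
Then $M(P)$ has mean $1$ and is a decreasing function of the batch. Used as a density, it multiplies by $1-\epsilon$ the intensity of each column that meets $P$.

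Write $\E'$ for the average over an independent marked column $(A,P')$ from Lemma~\ref{marks}. Define
$$\bar M=\E'M(P'),\qquad\rho(A)=\pi(A)\,\E'[M(P')\mid A]/\bar M,\qquad y_j=\bar M\,x_j(\rho)=k\,\E'\big[M(P')\one[j\in A]\big].$$
Draw a second batch of intensity $\frac k2\big((1-\beta)\pi+\beta\min\{\bar M,1\}\rho\big)$. Lemma~\ref{transfer} applies to the union $U$ of both batches. The mean number of columns of the second batch through a test $j$ is at least $x_j/4$. For $j\in R$ it is at least $(x_j+\beta\delta_j)/2$, where
\begin{equation}\label{delta}
\delta_j=\frac{\min\{y_j,2\}}{\max\{\bar M,1\}}-x_j\ \ge\ y_j-x_j-(y_j-2)_+-2(\bar M-1)_+ .
\end{equation}

\smallskip\noindent{\bf The truncations lose little.}
We have $\E[M(P)M(P')]=e^{\epsilon^2\nu}$, where $\nu$ is the mean number of first-batch columns that meet both sets. Hence $\E[M(P)M(P')]\le e^{f(A)}$, where $f_i=\epsilon^2\min\{1,\sum_{j\in P}x_{ij}\}$ on $R$ and $f_i=0$ elsewhere. Since $\|f\|_1\le L^4$, (\ref{mgf}) gives $\E\bar M^2\le e^{2L^4/k}$. Therefore $\E|\bar M-1|=o(1)$.

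By convexity, $\bar M\,\KL(\rho\|\pi)\le\E'[M(P')\ln M(P')]-\bar M\ln\bar M$ and $\E[\bar M\ln\bar M]\ge0$. Also
$$\E[M(P)\ln M(P)]=\nu_P\big(\epsilon+(1-\epsilon)\ln(1-\epsilon)\big)\le\epsilon^2|P|.$$
So $k\,\E[\bar M\,\KL(\rho\|\pi)]\le\epsilon^2m$. For $j\in R$ and $t\ge0$ we have $(t-2)_+\le3(t-x_j)^2/(1+t)$. Moreover $(y_j-2)_+\le\bar M(x_j(\rho)-2)_++2|\bar M-1|$. Thus (\ref{disp}) gives
\begin{equation}\label{tail}
\sum_{j\in R}\E\big[(y_j-2)_++2(\bar M-1)_+\big]\le18\epsilon^2m+o(m).
\end{equation}

\smallskip\noindent{\bf The probability of covering a column.}
Fix a marked column $(B,P)$. For $j\in P$, let $N_j$ count the first-batch columns whose intersection with $P$ is exactly $\{j\}$. These are independent Poisson variables, and their means $\kappa_j$ satisfy
\begin{equation}\label{kappa}
0\le x_j/2-\kappa_j\le\sum_{i\in P\setminus\{j\}}x_{ij}.
\end{equation}
Put $\omega=\prod_{j\in P:\,N_j=0}(1-e^{-x_j/2})$. Then $\ln\E\omega=-\sum_{j\in P}\varphi(x_j/2+\kappa_j)$. Let $\tilde\E$ denote expectation under the density $\omega/\E\omega$, and let
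$$G_j=\varphi(x_j/2)-\varphi((x_j+\beta\delta_j)/2).$$
Apply Harris's inequality to the second batch and Jensen's inequality to the first. This gives
$$\ln\Pr[B\subseteq U]\ge-\sum_{j\in B\setminus P}\varphi(x_j/4)-\sum_{j\in P}\varphi(x_j/2+\kappa_j)+\sum_{j\in P}\tilde\E\big[\one[N_j=0]\,G_j\big].$$

Average over $(B,P)$ and multiply by $k$. The first sum becomes $o(m)$: use (\ref{phi}) outside $R$ and Lemma~\ref{marks} on $R$. The second becomes at most $a^2m+o(m)=kL+o(m)$. This follows from (\ref{phi}), (\ref{kappa}) and Lemma~\ref{marks}, since $|\varphi'|\le3$ on $[x_j/2,\infty)$ for $j\in R$. Write
$$\langle h\rangle=k\,\E_{(B,P)}\sum_{j\in P}\tilde\E\big[\one[N_j=0]\,h_j\big].$$
Lemma~\ref{transfer} now gives $\langle G\rangle\le o(m)$. It remains to show that $\langle G\rangle=\Omega(m)$.

\smallskip\noindent{\bf The gain.}
We have $\tilde\E\one[N_j=0]\ge(1-e^{-x_j/2})e^{-\kappa_j}\ge1/5$. Hence $m/8\le\langle1\rangle\le m$.

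Let $j\in P\cap P'$. The density $M(P')$ lowers $\kappa_j$ by $\epsilon\kappa_j$. It lowers each other $\kappa_i$ by at most $\epsilon\sum_{i'\in P'\setminus\{j\}}x_{ii'}$, because the columns counted by $N_i$ avoid $j$. Using $|\varphi'|\le3$ and $e^t\ge1+t$, we get
$$\tilde\E[M(P')\mid N_j=0]\ge1+\epsilon\kappa_j-3\epsilon\sum_{i\in P\setminus\{j\}}\ \sum_{i'\in P'\setminus\{j\}}x_{ii'}.$$
In the definition of $y_j$, keep only the terms with $j\in P'$. It follows that
$$\tilde\E[y_j\mid N_j=0]\ge p_j(1+\epsilon\kappa_j)-3\epsilon\sum_{i\in P\setminus\{j\}}\sum_{i'}p_{ji'}x_{ii'}.$$
By (\ref{kappa}) and the three estimates of Lemma~\ref{marks},
$$\langle y-x\rangle\ge\tfrac12\epsilon a^2\langle1\rangle-o(m)\ge\epsilon m/40-o(m).$$

The function $\omega$ is increasing in the first batch. So, if each $h_j$ is a non-negative decreasing function of that batch, Harris's inequality gives $\langle h\rangle\le\sum_{j\in R}\E h_j$. This applies to the truncation terms in (\ref{delta}). With (\ref{tail}), we conclude that
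$$\langle\delta\rangle\ge(\epsilon/40-18\epsilon^2)m-o(m)=\epsilon m/80-o(m).$$
Finally, $-x_j\le\delta_j\le2$. Taylor's formula gives $G_j\ge\frac12|\varphi'(a/2)|\beta\delta_j-C_0\beta^2-o(1)$, with $C_0$ absolute. For a small enough constant $\beta$ we obtain $\langle G\rangle=\Omega(m)$, a contradiction.
\end{proof}

\section{Tight Lower Bound for Algorithms with Light Tests}
\begin{theorem}\label{light}
In the range (\ref{range}), a non-adaptive estimator with $m_1$ light tests and $m_2$ other tests satisfies
$$\frac{m_1}e+m_2\ln^22\ge K(L-O(1)).$$
In particular, it makes at least $eK(L-O(1))$ tests if all of them are light. It makes at least $(e-o(1))KL$ tests if all but a fraction $o(1)$ are light.
\end{theorem}

The constant has a simple origin. If $k$ typical columns could be chosen disjoint, a test of load $x$ would be covered with probability $x$ instead of $1-e^{-x}$. The quantity $x\varphi(x)\le\ln^22$ would then become $x\ln(1/x)\le1/e$. We approach this with a random greedy process in the spirit of R\"odl's nibble~\cite{Rod}, reweighted as in~\cite{FGKMT}. Only the marked part of a column has to avoid earlier columns. The unmarked part is popular, and so it is cheap to cover directly.

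\subsection{The Cost of One Test}
The following inequality balances the marked and unmarked parts. Put $\lambda_0=\varphi(1)=0.45867\ldots$, and note that $\varphi(\lambda_0)=1$.

\begin{lemma}\label{numeric}
Let $x>0$, $\eta\in[0,1]$ and $\lambda=\min\{\lambda_0,1/(4x)\}$. Let $H(0)=0$ and $H'=x\big(\eta+(1-\eta)e^{\min\{H,\lambda\}}\big)$, and put $h=H(1)$. Then
$$1.02\,\eta x\lambda+(1-\eta)\,x\varphi(h)\le1/e.$$
\end{lemma}
\begin{proof}
It suffices to prove
\begin{equation}\label{mix}
x\varphi(h)\le\eta a^2+(1-\eta)/e.
\end{equation}
Indeed, the expression in the lemma is then at most $1/e+\eta(0.255+a^2-2/e)$, and $0.255+a^2<0.7355<2/e$.

We have $(1/\varphi)'=(e^\varphi-1)/\varphi^2$, and $(e^v-1)/v^2$ decreases on $(0,1]$. So $1/\varphi$ is convex on $[\lambda_0,\infty)$. At $1$ it has value $2.180\ldots$ and slope $2.766\ldots$. Its tangents at $\lambda_0$ and at $1$ give
\begin{equation}\label{tangent}
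1/\varphi(y)\ge1+(e-1)(y-\lambda_0)\quad\mbox{and}\quad1/\varphi(y)\ge e(y-0.21)\qquad(y\ge\lambda_0).
\end{equation}

\noindent{\bf Case I: $\lambda=\lambda_0$.} By convexity of $t\mapsto1/t$,
$$x=\int_0^h\frac{dv}{\eta+(1-\eta)e^{\min\{v,\lambda_0\}}}\le\eta h+(1-\eta)X,\qquad X=\int_0^he^{-\min\{v,\lambda_0\}}dv.$$
If $h\le\lambda_0$, then $X=1-e^{-h}$ and $X\varphi(h)=X\ln(1/X)\le1/e$. Otherwise $eX=1+(e-1)(h-\lambda_0)$, and $X\varphi(h)\le1/e$ by (\ref{tangent}). Together with (\ref{phi}), this gives (\ref{mix}).

\smallskip\noindent{\bf Case II: $\lambda=1/(4x)<\lambda_0$.} Here $x>\lambda_0$. Since $H(t)\ge xt$, we have $h\ge x+(1-\eta)g$, where
$$g=g(\lambda)=\int_0^x\big(e^{\min\{v,\lambda\}}-1\big)dv=\frac{e^\lambda-1}{4\lambda}+(1-\lambda)e^\lambda-1.$$
The Taylor coefficients of $g$ of degree at least two are negative, so $g$ is concave. Also $g(0)=1/4$, $g(0.36)>0.218$ and $g(\lambda_0)>0.173$.

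If $\lambda\le0.36$, then $g\ge0.21$, and (\ref{tangent}) gives $x\varphi(x+g)\le1/e$. On $[0.36,\lambda_0]$, the concave function $g-0.077/\lambda$ is positive at both ends. There $g\ge0.308x$, and (\ref{phi}) gives $x\varphi(x+g)\le a^2/1.308<1/e$. In both cases (\ref{mix}) follows from $\varphi(h)\le\eta\varphi(x)+(1-\eta)\varphi(x+g)$.
\end{proof}

\subsection{Marking the Columns}
Trim the design as in Section~\ref{setting}. At most $4kL$ tests remain. In the rest of this section, loads refer to $\mu$. Thus $0<x_j\le L^4$, and $x_{ij}\le L^{-1530}$ whenever $i\ne j$ and $i$ is light. Put
$$L'=(m_1/e+m_2a^2)/k\le1.5L.$$
Our goal is $L'\ge L-O(1)$.

Let $\lambda_j=\min\{\lambda_0,1/(4x_j)\}$ for light $j$, and $\lambda_j=0$ otherwise. Apply Lemma~\ref{tilt} with $\pi=\mu$, $F=B$ and $f=1.02\lambda$. Since $\ln Z(1/L)\le L^2$, there is $s(B)\le1/L$ such that $P=P_{s(B)}$ satisfies
\begin{equation}\label{spread}
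k\,\E\big[e^{f(A\cap P)}-1\bigm|B\big]\le L^3\qquad(A\sim\mu).
\end{equation}
Taking $B\sim\mu$ defines a random marked column. Let $\eta_j=\Pr[j\notin P\mid j\in B]$. For $t\in[0,1]$ define
$$H_j(0)=0,\qquad H_j'=r_j=x_j\Big(\eta_j+\frac{1-\eta_j}{q_j}\Big),\qquad q_j=e^{-\min\{H_j,\lambda_j\}}.$$
Then $q_j\ge1/2$ and $x_j\le r_j\le2x_j$. Put $u_j=1-e^{-H_j(1)}$ and $q_S=\prod_{j\in S}q_j$.

\begin{lemma}\label{start}
Some union $U^0$ of at most $2k/L$ columns satisfies $\E_{B\sim\mu}\prod_{j\in B\setminus U^0}u_j\ge e^{-L'}/2$.
\end{lemma}
\begin{proof}
Fix $B$. Pass to the tilted law and use $Z\ge1$ and Jensen's inequality:
$$\E\prod_{j\in B\setminus U_{1/L}}u_j\ge\E\prod_{j\in B\setminus U_{s(B)}}u_j\ge\exp\Big(-\E\Big[f(B\setminus P)+\sum_{j\in P}\varphi(H_j(1))\Bigm|B\Big]\Big).$$
The average over $B$ of the last conditional expectation is
$$\frac1k\sum_jx_j\big(\eta_jf_j+(1-\eta_j)\varphi(H_j(1))\big).$$
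A light test contributes at most $1/e$ to the sum, by Lemma~\ref{numeric}. Any other test has $f_j=0$ and $H_j(1)=x_j$, and contributes at most $a^2$. By Jensen's inequality again, the product has mean at least $e^{-L'}$. Batches with more than $2k/L$ columns have probability at most $e^{-k/(3L)}\le e^{-L'}/2$.
\end{proof}

\subsection{A Random Greedy Process}
We define a finite-state Markov chain on the time interval $[0,1]$. Each \emph{step} picks a column and \emph{hits} some of its tests. Let $V_t$ be the set of tests hit by time $t$, with $V_0=\emptyset$. A test $j$ becomes \emph{closed} if it is hit at a time when $H_j<\lambda_j$. All other tests are \emph{open}. Only light tests can close.

For a marked column $\sigma=(A,P)$, put $z_\sigma=k\Pr[\sigma]$. In the current state define
$$w_\sigma=z_\sigma\frac{\one[P\mbox{ is open}]}{q_P},\qquad y_j=\sum_{\sigma:\,j\in A}w_\sigma,\qquad y_{ij}=\sum_{\sigma:\,i,j\in A}w_\sigma.$$
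A pair of distinct light tests is \emph{crowded} if $y_{ij}>L^{-18}$. There are two kinds of steps.
\begin{enumerate}
\item At rate $w_\sigma$, pick $\sigma=(A,P)$. If $A$ contains a crowded pair, hit nothing. Otherwise hit each open $j\in A$ independently with probability $\min\{1,r_j/y_j\}$.
\item Steps of the first kind hit an open test $j$ at some rate $r_j-g_j$, where $g_j\ge0$. At rate $g_j$, pick any column through $j$ and hit $j$ alone.
\end{enumerate}
Thus every open test $j$ is hit at rate exactly $r_j$.

\begin{lemma}\label{steps}
With probability $1-O(1/L)$ there are at most $(1+1/L)k$ steps.
\end{lemma}
\begin{proof}
Let $Q$ be a set of at most $3L^2$ tests. Two light tests are hit together at rate at most $L^{-18}$. So, while $Q$ is open, the rate at which it ceases to be open lies between $-(\ln q_Q)'-L^{-18}|Q|^2/2$ and $-(\ln q_Q)'$. Hence, at every time,
\begin{equation}\label{indep}
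q_Q\le\Pr[Q\mbox{ is open}]\le(1+\zeta)q_Q,\qquad\zeta=9L^{-14}.
\end{equation}
In particular, for $\sigma=(A,P)$ and $\sigma'=(A',P')$,
\begin{equation}\label{pair}
\E[w_\sigma w_{\sigma'}]\le(1+\zeta)z_\sigma z_{\sigma'}e^{\lambda(P\cap P')}.
\end{equation}

Call $\sigma,\sigma'$ \emph{linked} if $A\cap A'$ contains a light test and at least one other test. The sum of $z_\sigma z_{\sigma'}$ over linked pairs is at most
$$\sum_{i\ \mathrm{light}}\ \sum_{j\ne i}x_{ij}^2\le L^{-1530}\cdot kL^4.$$
By (\ref{spread}), the sum of $z_\sigma z_{\sigma'}e^{f(P\cap P')}$ over linked pairs is then at most $kL^4$. H\"older's inequality with exponents $51$ and $1.02$ gives
\begin{equation}\label{xi}
\Xi:=\sum_{\mathrm{linked}}z_\sigma z_{\sigma'}e^{\lambda(P\cap P')}\le kL^{-26}.
\end{equation}

Fix a time, and let $\Lambda$ be the total rate of steps. Then
\begin{equation}\label{rate}
|\Lambda-k|\le\Big|\sum_\sigma w_\sigma-k\Big|+L^2\sum_{\mathrm{crowded}}y_{ij}+\sum_{j\ \mathrm{open}}|y_j-r_j|.
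\end{equation}
We show that each of the three terms has mean $O(k/L^2)$.

By (\ref{indep}), $\sum_\sigma w_\sigma$ has mean at least $k$. By (\ref{pair}) and (\ref{spread}), its second moment is at most $(1+\zeta)(k^2+kL^3)$. So $\E(\sum_\sigma w_\sigma-k)^2=O(k^2/L^4)$.

The second term is at most $L^{20}\sum y_{ij}^2$, where the sum is over pairs of distinct light tests. By (\ref{pair}) and (\ref{xi}), its mean is at most $2L^{24}\Xi\le2k/L^2$.

For the third term, let $O_j$ indicate that $j$ is open. In the next sums, $\sigma$ and $\sigma'$ range over marked columns through $j$. Put $c_\sigma=1/q_j$ if $j\in P$, and $c_\sigma=1$ otherwise. Then $\sum z_\sigma c_\sigma=r_j$. From (\ref{indep}) we get $\E O_j\le(1+\zeta)q_j$, $\E[O_jy_j]\ge q_jr_j$, and
$$\E[O_jy_j^2]\le(1+\zeta)\,q_j\sum_{\sigma,\sigma'}\frac{z_\sigma z_{\sigma'}c_\sigma c_{\sigma'}}{q_{(P\cap P')\setminus\{j\}}}\le(1+\zeta)(q_jr_j^2+2\Xi_j).$$
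Here $\Xi_j$ is the part of $\Xi$ with $j\in A\cap A'$. We used that the denominator is $1$ unless the pair is linked. Therefore
$$\sum_j\E[O_j(y_j-r_j)^2]\le2\zeta\sum_jr_j^2+4L^2\Xi=O(kL^{-5}).$$
By the Cauchy--Schwarz inequality, the third term has mean $O(\sqrt{kL\cdot kL^{-5}})=O(k/L^2)$.

Let $N$ be the number of steps. The compensated count $N-\int_0^1\Lambda\,dt$ has second moment $\E\int_0^1\Lambda\,dt\le2k$. With (\ref{rate}), this gives $\E|N-k|=O(k/L^2)$. Markov's inequality completes the proof.
\end{proof}

\subsection{Many Columns Are Covered}
We need one outcome of the process that has few steps and covers many columns. Since the covered fraction is exponentially small, we follow its logarithm.

\begin{proof}[Proof of Theorem~\ref{light}]
Put $\tau=L^2/k$ and $\theta_j(t)=1-(1-e^{-L})e^{H_j(t)-H_j(1)}$. Then $\theta_j(0)\ge u_j$, $\theta_j(1)=e^{-L}$ and $\theta_j'=-r_j(1-\theta_j)$. Define
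$$\Phi_t(U)=\E_{B\sim\mu}\prod_{j\in B\setminus U}\theta_j(t),\qquad
\Psi_t(V)=\max_Y\Big\{\ln\Phi_t\Big(V\cup U^0\cup\bigcup_{A\in Y}A\Big)-\tau|Y|\Big\},$$
where $Y$ ranges over sets of columns. We have $\Psi_t\le0$, and $\Psi_0(\emptyset)\ge-L'-\ln2$ by Lemma~\ref{start}.

Fix a state and let $V$ be its set of hit tests. The function $t\mapsto\Psi_t(V)$ is a maximum of finitely many continuously differentiable functions. For almost every $t$, its derivative is that of a maximizing term. Let $U$ be the union in that term. Let $\pi(B)\propto\mu(B)\prod_{j\in B\setminus U}\theta_j$ and $b_j=\Pr_\pi[j\in B]$. The derivative is $-S$, where
$$S=\sum_{j\notin U}b_jr_j(1/\theta_j-1).$$
Since $1/\theta_j-1\le1/(x_j(1-t)+e^{-L})$ and $\sum_jb_j\le L^2$, we have
\begin{equation}\label{drift}
S\le\frac{2L^2}{1-t+e^{-L}L^{-4}}.
\end{equation}

A step that hits the set $T$ multiplies $\Phi_t(U)$ by $1+J$, where
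$$J=\E_{B\sim\pi}\prod_{j\in(B\cap T)\setminus U}\frac1{\theta_j}-1\ge\sum_{j\in T\setminus U}b_j(1/\theta_j-1).$$
The set $T$ lies in one column, which could have been added to $Y$. By maximality, $1+J\le e^\tau$. The step therefore raises $\Psi_t$ by at least $\ln(1+J)\ge J/(1+J)\ge(1-\tau)J$.

Every $j\notin U$ is open and is hit at rate $r_j$. So the steps raise $\Psi_t$ at an expected rate of at least $(1-\tau)S$, and the total drift is at least $-\tau S$. The integral of the bound (\ref{drift}) over $[0,1]$ is at most $4L^3$. Dynkin's formula gives
$$\E\Psi_1(V_1)\ge-L'-\ln2-4\tau L^3\ge-L'-1.$$

As $\Psi_1\le0$, Lemma~\ref{steps} provides an outcome with at most $(1+1/L)k$ steps and
$$-\Psi_1(V_1)\le\frac{L'+1}{1-O(1/L)}=L'+O(1)\le2L.$$
A maximizing $Y$ for this outcome has at most $2L/\tau=2k/L$ columns. The corresponding union $U$ is thus covered by at most $(1+5/L)k$ columns. By (\ref{key}),
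$$e^{-L'-O(1)}\le\Phi_1(U)\le\Pr_\mu[B\subseteq U]+e^{-L}\le2e^{-L}.$$
Hence $L'\ge L-O(1)$. Multiplying by $k=(1-10/L)K$ proves the theorem.
\end{proof}

\section{Polynomial Time Adaptive Algorithm}
For comparison, we determine the adaptive constant. The lower bound is the counting argument of~\cite{BH}. The algorithm applies binary splitting~\cite{Hwa} to blocks of items.

\begin{theorem}\label{adaptive}
Every estimator makes at least $(\lceil K\rceil-1)\log_2(n/D)$ tests in the worst case. A polynomial time adaptive estimator makes at most $\lceil K\rceil(\log_2(n/D)+4)$ tests.
\end{theorem}
\begin{proof}
Let $\ell=\lceil K\rceil$. By Lemma~\ref{closure}, at most $\binom D{\ell-1}$ sets of size $\ell-1$ produce the same answers. So there are at least $\binom n{\ell-1}/\binom D{\ell-1}\ge(n/D)^{\ell-1}$ answer sequences. This proves the lower bound.

For the algorithm, let $b=\lfloor\Delta^2\rfloor\ge\Delta^2/2$. Split the items into $\lceil n/b\rceil$ blocks of at most $b$ items. Split the blocks into $\ell$ groups of at most $\lceil2n/D\rceil$ blocks. Process the groups in turn. As long as the remaining blocks of a group test positive together, find a positive block by binary search and remove it. Stop when $\ell$ blocks have been found or all groups are finished. If $s$ blocks were found, return $\hat d=\Delta s$.

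Always $s\le d$. If $s<\ell$, then $d\le bs\le\Delta^2s$. If $s=\ell$, then $d\le D\le\Delta^2s$. So the estimate is valid. Each block found costs at most $\log_2(n/D)+3$ tests, and each group costs at most one more.
\end{proof}

\end{document}
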